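# On the semilocal convergence of a k-step iterative method: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the semilocal convergence theorem of Amat, Bermúdez, Hernández-Verón and Martínez for their $k$-step method with frozen derivative, $k\ge2$. The hypotheses are theirs: a Lipschitz derivative and a smallness condition at the starting point. The conclusion is also theirs, once a misprinted radius is corrected. One invariant ball controls all the steps of an iteration and replaces the system of recurrence relations. The proof works in Banach spaces and also gives a quadratic error bound and a larger uniqueness ball.

**Keywords:** Nonlinear equations, iterative methods, frozen derivative, semilocal convergence.
**Mathematics Subject Classification:** 47H99, 65H10.

## 1 Introduction

When an equation $F(x)=0$ is solved by Newton's method, much of the cost lies in forming and factorizing the derivative. It is therefore natural to use each factorization several times [13]. Amat, Bermúdez, Hernández-Verón and Martínez [2] studied the following process of this kind, for $k\ge2$:

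$$
\begin{cases}
x_n^{(1)}=x_n+\Gamma_nF(x_n),\\
x_n^{(j)}=x_n^{(j-1)}-\Gamma_nF(x_n^{(j-1)}),\quad 2\le j\le k,\\
x_{n+1}=x_n^{(k)},\quad n\ge0,
\end{cases}\tag{1}
$$

where $\Gamma_n=F'(x_n)^{-1}$. Their main result [2, Theorem 8] gives convergence to a locally unique solution when $F'$ is Lipschitz and the data at $x_0$ satisfy a smallness condition. Its proof uses five lemmas, three coupled scalar sequences and estimates indexed by both $n$ and $j$.

The case $k=2$ goes back to [9]; see also [1, 3]. Related $k$-step processes were later analyzed in [7], and by Argyros and George [4, 5], whose stated aim is to allow more general operators and weaker hypotheses. We know of no earlier proof of the theorem of [2] that is shorter than the original.

In this paper we prove that theorem with one lemma and one induction. The only tools are the Neumann series, the fundamental theorem of calculus and completeness. The underlying ideas are classical. An invariant ball for the frozen Newton map appears in Kantorovich's treatment of the modified Newton method [8]. The use of a uniform bound on $F'(x)^{-1}$ to square the Newton corrections is due to Mysovskikh [10]. Inductions on the position and residual of the iterate are used in [6, 11]. Our contribution is to combine these ideas so that the steps of (1) need no separate estimates, and to show that the hypotheses of [2] suffice for this.

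Section 2 explains the idea. Section 3 contains the proof and an explicit convergence criterion.

## 2 Motivation

The first step of (1) goes against the Newton direction and roughly doubles the error. In [2], the subsequent increments $x_n^{(j)}-x_n^{(j-1)}$ are bounded one at a time and then added. This is the source of the recurrence relations.

We measure all distances from $x_n$ instead. A ball centred at $x_n$, with radius slightly larger than $\|\Gamma_nF(x_n)\|$, contains $x_n^{(1)}$ whatever the sign of the first step. We shall see that the map $v\mapsto v-\Gamma_nF(v)$ sends this ball into itself, and that $F$ is quadratically small on its *whole image*. The number of steps then plays no role.

## 3 Semilocal convergence

Let $X,Y$ be Banach spaces, $D\subseteq X$ an open convex set, $F:D\to Y$ a Fréchet differentiable map, and $x_0\in D$. In [2], $X=Y=\mathbb R^m$. We write $B(x,r)$ for the open ball. The hypotheses of [2, Theorem 8] concern positive constants $\beta,\eta,K,R$:

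**(C₁)** $\Gamma_0=F'(x_0)^{-1}$ exists, $\|\Gamma_0\|\le\beta$ and $\|\Gamma_0F(x_0)\|\le\eta$.

**(C₂)** $\|F'(x)-F'(y)\|\le K\|x-y\|$ for $x,y\in D$.

**(C₃)** $\beta KR\eta<1$ and $B(x_0,R\eta)\subset D$.

**(C₄)** With
$$b=\frac{\beta}{1-\beta KR\eta},\qquad a=bK\eta,\qquad M=a\Big(R+1+\frac a4\Big),$$
one has $M^{k-1}(2+\frac a2)<1$ and
$$R=\left[\frac{M-M^k}{1-M}\Big(2+\frac a2\Big)+1+\frac a2\right]\frac1{1-M^{k-1}(2+\frac a2)}.$$

The numbers $b,a,M$ are called $\tilde\beta_R,a_0,M_0$ in [2].

For $x\in B(x_0,R\eta)$ we have $\|I-\Gamma_0F'(x)\|\le\beta KR\eta<1$. By the Neumann series, $F'(x)$ is invertible and
$$\|F'(x)^{-1}\|\le b,\qquad x\in B(x_0,R\eta).\tag{2}$$

### 3.1 An invariant ball

**Lemma 1** *Assume (C₁)–(C₃) and $a<1/4$. Let $x\in B(x_0,R\eta)$ and $\Gamma=F'(x)^{-1}$. Suppose that $\|\Gamma F(x)\|\le d$, where $0<d\le\eta$, and that $U=\overline{B(x,(1+a)d)}\subset D$. Then, for every $v\in U$, the point $w=v-\Gamma F(v)$ satisfies*
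$$w\in U\qquad\text{and}\qquad\|F(w)\|\le2Kd^2.$$

**Proof:** For $u\in U$, consider the linearization error
$$E(u)=F(u)-F(x)-F'(x)(u-x)=\int_0^1\big[F'(x+t(u-x))-F'(x)\big](u-x)\,dt.$$
By (C₂) and $(1+a)^2<2$, we have $\|E(u)\|\le\frac K2\|u-x\|^2\le Kd^2$. The definition of $w$ can be written as
$$w-x=-\Gamma F(x)-\Gamma E(v).\tag{3}$$
So $\|w-x\|\le d+bKd^2\le(1+a)d$ by (2), and $w\in U$. Applying $F'(x)$ to (3) gives $F(w)=E(w)-E(v)$, whose norm is at most $2Kd^2$. □

### 3.2 Main result

**Theorem 2** *Let $k\ge2$ and assume (C₁)–(C₄). Then the process (1) is well defined and $\{x_n\}$ converges to a solution $x^*$ of $F(x)=0$. The points $x_n$, $x_n^{(j)}$ and $x^*$ lie in $B(x_0,R\eta)$. There is no other solution in $D\cap\overline{B(x_0,R\eta)}$, or even in $D\cap\overline{B(x_0,\frac2{\beta K}-R\eta)}$. Moreover, $a<1/4$ and*
$$\|x^*-x_n\|<(2a)^{2^n-1}R\eta,\qquad n\ge0.\tag{4}$$

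**Proof:** *The constants.* By (C₄) we have $M<1$, and $\frac{M-M^k}{1-M}=M+\dots+M^{k-1}\ge M$. The formula for $R$ therefore gives $R>1+2M$, and hence $R+1>2+2M>4M$. Inserting $M>a(R+1)$ in these two inequalities, we obtain
$$1+a+2aR<R\qquad\text{and}\qquad a<\tfrac14.\tag{5}$$
Put $d_n=(2a)^{2^n-1}\eta$. Then $d_n\le d_0=\eta$, $d_n\to0$ and $d_{n+1}=2bKd_n^2\le2ad_n$.

*Convergence.* Write $B_n=B(x_n,Rd_n)$, so that $B_0=B(x_0,R\eta)\subset D$. We show by induction that $x_n$ is defined and
$$B_n\subset B_0,\qquad\|\Gamma_nF(x_n)\|\le d_n.\tag{6}$$
For $n=0$ this is (C₁).

Assume (6). Since $1+a<R$, the ball $U=\overline{B(x_n,(1+a)d_n)}$ lies in $B_n$, and Lemma 1 applies with $x=x_n$ and $d=d_n$. By (6), $U$ contains $x_n^{(1)}$. By the lemma, it then contains $x_n^{(2)},\dots,x_n^{(k)}=x_{n+1}$, and
$$\|F(x_{n+1})\|\le2Kd_n^2.\tag{7}$$
From (2) we get $\|\Gamma_{n+1}F(x_{n+1})\|\le2bKd_n^2=d_{n+1}$. From (5) we get
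$$\|x_{n+1}-x_n\|+Rd_{n+1}\le(1+a+2aR)d_n<Rd_n,$$
so $\overline{B_{n+1}}\subset B_n$. This completes the induction, and shows that every $x_n^{(j)}$ lies in $B_0$.

The closed balls $\overline{B_n}$ are nested and their radii tend to zero, so they have a common point $x^*$. For each $n$ we have $x^*\in\overline{B_{n+1}}\subset B_n$, which is (4). Thus $x_n\to x^*\in B_0$, and $F(x^*)=0$ by (7) and continuity.

*Uniqueness.* Let $y\in D$ be a solution with $\|y-x_0\|\le\frac2{\beta K}-R\eta$. This radius exceeds $R\eta$ by (C₃). Since $F(y)=F(x^*)$,
$$y-x^*=\int_0^1\Gamma_0\big[F'(x_0)-F'(x^*+t(y-x^*))\big](y-x^*)\,dt.$$
By (C₁) and (C₂),
$$\|y-x^*\|\le\frac{\beta K}2\big(\|x^*-x_0\|+\|y-x_0\|\big)\,\|y-x^*\|.$$
The factor multiplying $\|y-x^*\|$ is less than $1$, because $\|x^*-x_0\|<R\eta$. Hence $y=x^*$. □

**Remark 3** The conclusion of [2, Theorem 8] is printed with the ball $\overline{B(x_0,R)}$, while its hypotheses and the preceding lemmas use the radius $R\eta$. This is a misprint, since with radius $R$ both existence and uniqueness can fail.

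Indeed, put $h=\beta K\eta$. Then $a=h/(1-hR)$, so (C₄) involves only $h$, $R$ and $k$. At $h=0$ its equation reads $R=1$. By the implicit function theorem, we can fix a small $h>0$ and an $R$ near $1$ satisfying (C₄) and $hR<1$. For any $\eta>0$, the function
$$F(x)=x-\eta-\frac{h}{2\eta}x^2$$
then satisfies (C₁)–(C₄) with $D=\mathbb R$, $x_0=0$, $\beta=1$ and $K=h/\eta$. Its zeros are $\eta(1\pm\sqrt{1-2h})/h$. The interval $[-R,R]$ contains neither of them when $\eta$ is large, and both when $\eta$ is small.

### 3.3 Application

The proof uses (C₄) only to obtain (5), which does not involve $k$. This gives a criterion with no equation to solve for $R$.

**Corollary 4** *Assume (C₁), (C₂), $\beta K\eta<1/7$ and $B(x_0,2\eta)\subset D$. Then the conclusions of Theorem 2 hold with $R=2$, for every $k\ge2$.*

**Proof:** For $R=2$, condition (C₃) holds and $a=\beta K\eta/(1-2\beta K\eta)<1/5$. This implies (5). □

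Finally, the only property of the first step that was used is $\|x_n^{(1)}-x_n\|\le\|\Gamma_nF(x_n)\|$. Theorem 2 and Corollary 4 therefore remain true when that step carries a minus sign, that is, for the method of Traub [13] and Shamanskii [12].
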